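# A Sharp Round Lower Bound for High-Dimensional Convex Federated Optimization with Arbitrary Polynomial-Size Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order federated methods may share more than a model vector, for example a covariance built from historical trajectories. We ask how many communication rounds such information can save. Consider an even number $N$ of clients with smooth, strongly convex objectives on $\mathbb R^n$ and condition number $\kappa$. If the message length and the numbers of clients and rounds are polynomial in $n$, no randomized protocol improves the worst-case contraction $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per round by more than a factor $1+\tilde O(n^{-1/3})$. Local computation and message content are unrestricted. FedSplit attains this contraction, so it is the optimal rate in high dimension.

Covariances can help when the conditioning is poor relative to the dimension. For $N\le n$ convex Lipschitz clients with unlimited local evaluations, we give a method with low-rank covariance updates that reaches relative accuracy $\varepsilon$ in $O(\sqrt{nN}\ln(n/\varepsilon))$ rounds. Up to logarithms, it uploads no more bits than a cutting-plane method.

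## 1 Introduction

We study the federated optimization problem

$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where the convex function $f_i$ is a black box that only client $i$ can evaluate. The clients communicate with a server in rounds, and their objectives may differ.

Cai et al. [7] proposed ZOFedHT, in which the server learns a non-isotropic covariance from historical trajectories and shares it with the clients. Their experiments show a speed-up, but their convergence bound is best for the identity covariance. This raises a basic question: with unlimited local work and the best possible shared geometric information, how many rounds does problem (1) need?

Known lower bounds do not settle this question. They restrict the form of the iterates [1, 24] or the oracle that a client implements [27]. Moreover, the standard hard instances are quadratics, and a client allowed to send a matrix can upload a quadratic in one round. An instance that resists covariance sharing must have no short description.

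We construct such instances and obtain three results. The first two assume that $N$ is even and that each upload has at most $B$ bits.

1. **A sharp rate.** For smooth, strongly convex clients, let $q_*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $0<\gamma\le1$. Every $R$-round protocol has worst-case relative error at least $\frac14(q_*/(1+\gamma))^{R+1}$ once $n$ exceeds $\gamma^{-3}$ by factors logarithmic in $B,N,R,1/\gamma$ (Theorem 1). FedSplit [22] attains $q_*^R$.
2. **Other convex classes.** Under smoothness and bounded gradient dissimilarity, we determine the optimal error up to constants when $n$ exceeds $R^3$ by logarithmic factors (Corollary 1). For Lipschitz clients and polynomial $B,N$, a relative accuracy $e^{-\mathrm{poly}(n)}\le\varepsilon\le1/n$ requires $\tilde\Omega(n^{1/3})\ln(1/\varepsilon)$ rounds (Corollary 2).
3. **A method that benefits from covariances.** For $N\le n$ Lipschitz clients, $O(\sqrt{nN}\ln(n/\varepsilon))$ rounds suffice (Theorem 2).

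To our knowledge, Theorem 1 is the first lower bound of order $\sqrt\kappa\ln(1/\varepsilon)$ on rounds that makes no assumption on what the messages contain.

*Notations.* $\|\cdot\|$ is the Euclidean norm and $[W]=\{1,\dots,W\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. A minimizer of $f$ is denoted by $x^*$. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

## 2 Limits of Communication

### 2.1 Preliminaries on protocols

**Definition 1 (Protocol).** An $(R,B)$-protocol has $R\ge1$ rounds. In each round, the server sends arbitrary information to the clients. Each client then uploads at most $B\ge1$ bits, which may depend in any way on its objective and on everything it has received. After the last round, the server outputs a point $\hat x$. The server learns about the objectives only through the uploads. All parties may use shared and private randomness.

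This definition covers local updates, client selection, and the exchange of trajectories, covariances or higher derivatives. In particular, it covers ZOFedHT in finite precision. Some bound on $B$ is necessary, since otherwise a client could upload its whole objective.

Our main tool makes an indefinite quadratic look convex on a prescribed set. It is a special case of smooth convex interpolation [25].

**Lemma 1 (Convex extension).** *Let $Q$ be a symmetric matrix, let $\ell>0$, and let $Z$ be a nonempty bounded set with*

$$\langle Q(p-p'),p-p'\rangle\ge\frac1\ell\|Q(p-p')\|^2\qquad\text{for all }p,p'\in Z.\tag{2}$$

*Then there is a convex $\ell$-smooth function $g$ with $\nabla g(p)=Qp$ for all $p\in Z$. Every gradient of $g$ lies in the closed convex hull of $QZ$.*

### 2.2 Hard Instance Specification

The minimizer will encode a chain of pointers whose lookup tables are held alternately by two groups of clients. The tables are too long to upload, and the relevant entry of one table is unknown until the previous pointer is found. Pointers are represented by nearly orthogonal vectors. Any table then acts as an almost nonexpansive map, so Lemma 1 can turn it into a convex function.

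Fix $0<\mu<L$, $\gamma\in(0,1]$, an even $N$, and $R,B\ge1$. Put

$$\kappa=\frac L\mu,\qquad q_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad q=\frac{q_*}{1+\gamma},$$

$$\lambda=\frac{\mu q}{1-q},\qquad \ell=\frac{L-\mu}2=\frac{2\mu q_*}{(1-q_*)^2},\qquad \rho=\frac\gamma{32}.$$

The sizes of the construction are

$$P=2\lceil\gamma^{-1}\ln(64/\gamma)\rceil,\quad T=R+P,\quad K=(B+1)NT,\quad W=(20K)^4,\quad d=\lceil4\rho^{-2}\ln W\rceil.$$

Since $q^P\le(1+\gamma)^{-P}\le\rho/2$, we have

$$\sum_{k\ge1}q^{kP}\le\rho.\tag{3}$$

Fix unit vectors $u_1,\dots,u_W\in\mathbb R^d$ whose pairwise inner products are at most $\rho$ in absolute value. They exist because normalized random sign vectors fail with probability less than $W^2e^{-d\rho^2/2}\le1$, by Hoeffding's inequality. Consequently,

$$\sqrt2-2\rho\le\|u_a-u_{a'}\|\le\sqrt2+2\rho\qquad(a\ne a').\tag{4}$$

Let $\pi_0,\dots,\pi_{T-1}:[W]\to[W]$ be arbitrary maps, and let $\pi_j$ be the identity for $j\ge T$. The pointers are $z_0=1$ and $z_{j+1}=\pi_j(z_j)$.

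For $0\le b<P$, let $J_b=\{b,b+P,b+2P,\dots\}$. For each sequence $w\in[W]^{J_b}$, define

$$X_w=\sum_{j\in J_b}q^ju_{w_j},\qquad Y_w=\sum_{j\in J_b}q^ju_{\pi_j(w_j)}.$$

Let $g_b:\mathbb R^{2d}\to\mathbb R$ be given by Lemma 1 with

$$Z_b=\{(X_w,qY_w):w\in[W]^{J_b}\},\qquad Q=\lambda\,\mathrm{diag}(I_d,-I_d/q).$$

Condition (2) is verified in Lemma 2.

Suppose $n\ge Pd$. Split the first $Pd$ coordinates of $x$ into blocks $x_0,\dots,x_{P-1}\in\mathbb R^d$, and write $x_P=x_0-u_1$. Divide the clients into two equal groups, labelled $e=0,1$. A client $i$ in group $e$ receives

$$f_i(x)=\frac\mu2\|x\|^2-\frac\lambda q\langle u_1,x_0\rangle+2h_e(x),\qquad h_e(x)=\sum_{b\equiv e\ (\mathrm{mod}\ 2)}g_b(x_b,x_{b+1}).\tag{5}$$

As $P$ is even, $h_e$ depends only on the maps $\pi_j$ with $j\equiv e\pmod2$.

**Lemma 2 (Properties of the instance).** *Each $Z_b$ satisfies (2), and each $f_i$ is $\mu$-strongly convex and $L$-smooth. The minimizer of $f$ has blocks*

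$$x_b^*=\sum_{j\in J_b}q^ju_{z_j},\tag{6}$$

*and its remaining coordinates are zero. With $S=\sum_{b<P}q^{2b}$ and $D_0=(1+\rho)\sqrt{2S}$,*

$$\|x^*\|\le\frac{D_0}{\sqrt2},\qquad \|\nabla f_i(x)-\nabla f(x)\|\le\mu\,\frac{1+q}{1-q}\,\frac{D_0}{\sqrt2}\quad\text{for all }x.$$

*Moreover, $\|\nabla f_i(x)\|\le5\mu D_0/(1-q)$ whenever $\|x\|\le D_0$.*

Each block stores many pointers at well-separated scales. For this reason the dimension grows only logarithmically with $R$.

### 2.3 Convergence Limits

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^n$.

**Assumption 2.** The minimizer satisfies $\|x^*\|^2+\frac1{N\mu L}\sum_i\|\nabla f_i(x^*)\|^2\le D^2$.

Assumption 2 bounds both the initial distance and the heterogeneity at the solution.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $N$ be even, $0<\mu<L$, $D>0$, $\gamma\in(0,1]$, and*

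$$n\ge c_0\,\gamma^{-3}\ln(2/\gamma)\ln(2BNR/\gamma).\tag{7}$$

*For every $(R,B)$-protocol, there is an instance satisfying Assumptions 1 and 2 on which, with probability at least $9/10$,*

$$\|\hat x-x^*\|\ge\frac D4\,q^{R+1},\qquad q=\frac1{1+\gamma}\cdot\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*This instance also satisfies $\|\nabla f_i-\nabla f\|\le\mu D(1+q)/(1-q)$ everywhere, and $\|\nabla f_i(x)\|\le5\mu D/(1-q)$ for $\|x\|\le D$.*

The proof is in Appendix C. The matching upper bound is known, and we record it in our normalization.

**Proposition 1 (FedSplit [22]).** *Under Assumptions 1 and 2, uploading one real vector per client and round gives $\|\hat x-x^*\|\le q_*^RD$. With $B=O(n\ln(2nNR/q_*^R))$ bits per upload, the error is at most $2q_*^RD$.*

For polynomial $B,N,R$ and large $n$, condition (7) allows $\gamma=O((\ln^2n/n)^{1/3})$, whatever the value of $\kappa$. The optimal contraction per round therefore tends to $q_*$ as the dimension grows. For fixed $\gamma$, the theorem even allows messages of length $e^{\Omega(n)}$.

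The first corollary uses the smoothness and dissimilarity assumptions of [7].

**Corollary 1.** *Let $N$ be even, $R\ge2$, and $n\ge c_1R^3\ln R\,\ln(BNR)$ for a sufficiently large absolute constant $c_1$. Consider convex $L$-smooth clients with $\|x^*\|\le D$ and $\|\nabla f_i-\nabla f\|\le\sigma_g$ everywhere. Every $(R,B)$-protocol has, on some instance and with probability at least $9/10$,*

$$f(\hat x)-f(x^*)=\Omega\left(\min\left\{\frac{LD^2}{R^2},\frac{\sigma_gD}R\right\}\right).$$

*This order is attained by uploading one real vector per client and round.*

The second corollary concerns high accuracy without smoothness.

**Assumption 3.** Problem (1) is restricted to the ball $\|x\|\le D$, on which each $f_i$ is convex and $G$-Lipschitz.

**Corollary 2.** *Fix $k\ge1$, and let $n$ be sufficiently large in terms of $k$. Let $N$ be even, $B,N\le n^k$, and $e^{-n^k}\le\varepsilon\le1/n$. Suppose an $(R,B)$-protocol achieves $f(\hat x)-f(x^*)\le\varepsilon GD$ with probability greater than $1/10$ on every instance satisfying Assumption 3. Then*

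$$R=\Omega_k\left((n/\ln^2n)^{1/3}\ln(1/\varepsilon)\right).$$

## 3 The Proposed Method

We now show that a dimension requirement such as (7) cannot be dropped. The method of this section shares covariances, and its rate does not depend on a condition number.

### 3.1 Implementation

Under Assumption 3, normalize so that $G=D=1$ and $f_i(0)=0$. Put $m=n+1$ and $\nu=Nm$. Client $i$ forms the convex body

$$\mathcal K_i=\{(x,s):\|x\|\le1,\ f_i(x)\le s\le2\}\subset\mathbb R^m.$$

Its entropic barrier $\phi_i$ [5] is the convex conjugate of $\theta\mapsto\ln\int_{\mathcal K_i}e^{\langle\theta,z\rangle}dz$. At an interior point $y$, the gradient $\theta=\nabla\phi_i(y)$ is the parameter for which the density proportional to $e^{\langle\theta,z\rangle}$ on $\mathcal K_i$ has mean $y$. The covariance of this density is

$$\Sigma_i(y)=(\nabla^2\phi_i(y))^{-1}.$$

Both quantities are determined by values of $f_i$. The matrix $\Sigma_i$ is the stationary covariance of a local Metropolis search, and it plays the role of the trajectory covariance in [7].

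The server works with $y=(x,s_1,\dots,s_N)$ and writes $y^i=(x,s_i)$. Define

$$\Phi(y)=\sum_i\phi_i(y^i),\qquad\langle c,y\rangle=\frac1N\sum_is_i.$$

Problem (1) amounts to minimizing $\langle c,y\rangle$ over $\mathcal K=\{y:y^i\in\mathcal K_i\text{ for all }i\}$. The server and client $i$ keep a common approximation $C_i$ of $\Sigma_i$.

**Algorithm 1.** Set $y_0=(0,1,\dots,1)$. For $r=0,\dots,R-1$:

1. The server sends $y_r^i$ to client $i$.
2. If $r=0$, the client uploads $C_i\approx\Sigma_i(y_0^i)$. Otherwise it uploads the eigenpairs $(\omega_k,e_k)$ of $C_i^{-1/2}\Sigma_i(y_r^i)C_i^{-1/2}$ with $\omega_k\notin[4/5,5/4]$, and both sides set
$$C_i\leftarrow C_i^{1/2}\Big(I+\sum_k(\omega_k-1)e_ke_k^\top\Big)C_i^{1/2}.$$
3. The client uploads $C_i^{1/2}\nabla\phi_i(y_r^i)$.
4. The server assembles an estimate $\tilde g_r$ of $\nabla\Phi(y_r)$, and the symmetric matrix $\tilde H_r$ with $v^\top\tilde H_rv=\sum_i(v^i)^\top C_i^{-1}v^i$.
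5. The server sets $y_{r+1}=y_r-\tilde H_r^{-1}(a_{r+1}+\tilde g_r)$.

The output $\hat x$ is the $x$-part of $y_R$.

The vectors $a_r$ first center the iterate and then follow the central path. With $\beta=1/(40\sqrt\nu)$ and $R_1=\lceil\beta^{-1}\ln(2400\nu^2)\rceil$, they are

$$a_r=\begin{cases}-(1-\beta)^r\,\tilde g_0,&r\le R_1,\\[2pt] t_rc,\quad t_r=(1+\beta)^{r-R_1-1}/150,&r>R_1.\end{cases}$$

We take $R$ to be the first index with $t_R\ge2\nu/\varepsilon$.

To specify the rounding, let $\operatorname{dist}(A,A')$ be the trace norm of $\ln(A^{-1/2}A'A^{-1/2})$. In step 2, the upload is rounded so that the new $C_i$ is within distance $0.05$ of its unrounded value. In step 3, it is rounded to Euclidean accuracy $1/(2000\sqrt N)$.

### 3.2 Convergence Properties

**Theorem 2.** *Let Assumption 3 hold, with $2\le N\le n$ and $0<\varepsilon\le1$. Algorithm 1 is deterministic and achieves $f(\hat x)-f(x^*)\le\varepsilon GD$ in*

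$$O\big(\sqrt{nN}\,\ln(n/\varepsilon)\big)$$

*rounds. Each upload has $O(n^2\ln n)$ bits, and all uploads together have $O(Nn^2\ln^{3/2}n\,\ln(n/\varepsilon))$ bits. The server sends each client one vector per round. Local evaluations and computation are not counted.*

The proof is in Appendix F. It shows that the covariance corrections have average rank $\tilde O(\sqrt{n/N})$. Cutting-plane methods also upload $\tilde O(Nn^2)$ bits, but they use $\tilde O(n)$ rounds.

## 4 Related Work

Trajectory-guided sampling [7, 17] and directional hints [23] aim to reduce function evaluations. Theorem 1 concerns rounds in the worst case, so it does not rule out those savings.

Arjevani and Shamir [1] are the closest predecessors of Theorem 1. They proved accelerated round lower bounds under a structural assumption on the iterates, and an unrestricted bound for one round. Later bounds use black-box procedures [24], gradient and proximal oracles [27], or other federated oracle models [21]. Tsitsiklis and Luo [26] allow arbitrary messages and prove that $\Omega(n\ln(1/\varepsilon))$ bits are needed, an amount that fits in one long message. Assadi et al. [2] prove round–communication trade-offs for low-dimensional linear programs, where the forced number of rounds is at most logarithmic in the input size.

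Our construction combines Nesterov's chain with a geometrically decaying solution [19], pointer chasing [20], and convex interpolation [25]. Drori and Taylor [10] used interpolation to obtain exact first-order oracle bounds. Nearly orthogonal vectors and the exponent $1/3$ also occur in Nemirovski's parallel lower bound [18]. There, a party that knows the function knows the hidden directions. Here they remain hidden even from the clients that own the functions.

The best published high-accuracy round bound that we know for general convex objectives is that of cutting planes. Parallel smoothing methods improve on it at moderate accuracy [6, 13]. Interior-point methods have been used for distributed linear programs [11], and sums of barriers for decomposable problems [9]. Theorem 2 combines the entropic barrier [5, 8], its Frobenius-norm stability [16], and lazy spectral updates of the kind used for semidefinite programs [14].

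## 5 Conclusion

In high dimension, no polynomial-size messages asymptotically improve the worst-case contraction of FedSplit on smooth, strongly convex problems with an even number of clients. When the conditioning is poor enough, low-rank covariance updates give a better rate.

The transition between these regimes is not determined. For a fixed even number of Lipschitz clients, our bounds on the rounds per digit of accuracy are $\tilde\Omega(n^{1/3})$ and $\tilde O(n^{1/2})$. We also do not prove that the number of bits in Theorem 2 is optimal.

## Appendix A. Proof of Lemma 1

For $p\in Z$, define the affine function

$$A_p(z)=\langle Qp,z\rangle-\frac12\langle Qp,p\rangle+\frac1{2\ell}\|Qp\|^2.$$

Since $Z$ is bounded, $A=\sup_{p\in Z}A_p$ is finite and convex, and its subgradients lie in the closed convex hull of $QZ$. Its Moreau envelope

$$g(x)=\min_z\Big\{A(z)+\frac\ell2\|x-z\|^2\Big\}$$

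is convex and $\ell$-smooth. At the minimizing $z$, we have $\nabla g(x)=\ell(x-z)\in\partial A(z)$.

Fix $p\in Z$ and let $z=p-Qp/\ell$. For every $p'\in Z$, expanding and using (2) gives

$$A_p(z)-A_{p'}(z)=\frac12\langle Q(p-p'),p-p'\rangle-\frac1{2\ell}\|Q(p-p')\|^2\ge0.$$

Thus $\ell(p-z)=Qp\in\partial A(z)$. This is the optimality condition for $z$ in the definition of $g(p)$, so $\nabla g(p)=Qp$. ∎

## Appendix B. Proof of Lemma 2

**Condition (2).** Let $w\ne w'$ first differ at $j\in J_b$. Put $X=X_w-X_{w'}$ and $Y=Y_w-Y_{w'}$. Terms before $j$ cancel. By (3), terms after $j$ contribute at most $2\rho q^j$ to either norm. Hence (4) gives

$$\|X\|\ge q^j(\sqrt2-4\rho),\qquad\|Y\|\le q^j(\sqrt2+4\rho).$$

Since $\rho=\gamma/32\le1/32$,

$$\frac{\|Y\|^2}{\|X\|^2}\le\Big(\frac{1+3\rho}{1-3\rho}\Big)^2\le1+16\rho\le1+\gamma.$$

For $\Delta=(X,qY)$, we have $Q\Delta=\lambda(X,-Y)$. Therefore

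$$\langle Q\Delta,\Delta\rangle=\lambda(\|X\|^2-q\|Y\|^2)\ge\lambda(1-q_*)\|X\|^2,$$

whereas

$$\frac{\|Q\Delta\|^2}\ell\le\frac{2(1+\gamma)\lambda^2}\ell\|X\|^2=\lambda\,\frac{(1-q_*)^2}{1-q}\|X\|^2\le\lambda(1-q_*)\|X\|^2.$$

This proves (2).

**Curvature.** The terms of $h_e$ use disjoint pairs of blocks, so $h_e$ is convex and $\ell$-smooth. Thus $f_i$ is $\mu$-strongly convex and has smoothness constant $\mu+2\ell=L$.

**Minimizer.** Averaging (5) gives

$$f(x)=\frac\mu2\|x\|^2-\frac\lambda q\langle u_1,x_0\rangle+h_0(x)+h_1(x).$$

Let $x^*$ be defined by (6), and take $w=(z_j)_{j\in J_b}$. Then $(x_b^*,x_{b+1}^*)=(X_w,qY_w)\in Z_b$. For $b=P-1$, this uses $x_P^*=x_0^*-u_1$ and $z_0=1$. By Lemma 1,

$$\nabla g_b(x_b^*,x_{b+1}^*)=\lambda(x_b^*,-x_{b+1}^*/q).$$

For $b\ge1$, block $b$ of $\nabla f(x^*)$ is $(\mu+\lambda-\lambda/q)x_b^*=0$. Block $0$ is

$$\mu x_0^*-\frac\lambda qu_1+\lambda x_0^*-\frac\lambda q(x_0^*-u_1)=0.$$

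The remaining coordinates also vanish, so $x^*$ is the minimizer.

**Norm bounds.** By (3), $\|X_w\|,\|Y_w\|\le(1+\rho)q^b$ for $w\in[W]^{J_b}$. In particular, $\|x^*\|\le(1+\rho)\sqrt S=D_0/\sqrt2$.

By Lemma 1, both halves of any gradient of $g_b$ have norm at most $\lambda(1+\rho)q^b$. Block $b$ occurs only in $g_b$ and its cyclic predecessor. The norms of their two contributions therefore sum to at most $\lambda(1+1/q)(1+\rho)q^b$, including when $b=0$. It follows that $\nabla h_0$, $\nabla h_1$ and $\nabla h_0-\nabla h_1$ all have norm at most

$$\sigma:=\lambda(1+1/q)(1+\rho)\sqrt S=\mu\,\frac{1+q}{1-q}\,\frac{D_0}{\sqrt2}.$$

The dissimilarity bound follows from $f_i-f=\pm(h_0-h_1)$. Finally, $D_0\ge1$, so for $\|x\|\le D_0$,

$$\|\nabla f_i(x)\|\le\mu D_0+\frac\mu{1-q}+2\sigma\le\frac{5\mu D_0}{1-q}.\qquad∎$$

## Appendix C. Proof of Theorem 1

For sufficiently large $c_0$, condition (7) implies $n\ge Pd$. We use the instances (5). Replacing $f_i(x)$ by $\alpha^2f_i(x/\alpha)$ rescales distances and gradients by $\alpha$ and preserves $\mu$ and $L$, so we may assume $D=D_0$.

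Lemma 2 gives Assumption 1 and the two gradient bounds. It also gives Assumption 2, because $\nabla f(x^*)=0$ and

$$\mu\,\frac{1+q}{1-q}\le\mu\,\frac{1+q_*}{1-q_*}=\sqrt{\mu L}.$$

Draw $\pi_0,\dots,\pi_{T-1}$ independently and uniformly, and fix all randomness of the protocol. Let $\Pi_r$ denote the uploads of the first $r$ rounds, with all rounds after $R$ empty. Put

$$\mathcal G_r=(\Pi_r,z_0,\dots,z_r).$$

We use the following form of the pointer-chasing bound [20].

**Lemma 3.** *For $0\le r<T$, any function of $\mathcal G_r$ equals $z_{r+1}$ with probability at most $1/20$.*

Fix $j\in\{R+1,\dots,R+P\}$ and let $b=j\bmod P$. By (3) and (6),

$$x_b^*=p+q^j(u_{z_j}+\xi),\qquad\|\xi\|\le\rho,$$

where $p$ is determined by $z_0,\dots,z_{j-1}$. Both $p$ and $\hat x$ are functions of $\mathcal G_{j-1}$.

Let $E_j$ be the event $\|\hat x_b-x_b^*\|\le0.6\,q^j$. On this event, $u_{z_j}$ lies within distance $0.6+\rho$ of $(\hat x_b-p)/q^j$. Since $2(0.6+\rho)<\sqrt2-2\rho$, (4) shows that at most one of $u_1,\dots,u_W$ has this property. Choosing the nearest of them thus recovers $z_j$ on $E_j$, and Lemma 3 gives $\Pr(E_j)\le1/20$.

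By Markov's inequality, with probability at least $9/10$,

$$\sum_{j=R+1}^{R+P}q^{2j}\mathbf 1_{E_j}\le\frac12\sum_{j=R+1}^{R+P}q^{2j}.$$

These $P$ indices belong to distinct blocks. On this event, therefore,

$$\|\hat x-x^*\|^2\ge0.18\,q^{2R+2}S=\frac{0.09}{(1+\rho)^2}\,q^{2R+2}D_0^2\ge\frac{D_0^2}{16}\,q^{2R+2}.$$

The probability bound holds for every value of the protocol's randomness. Averaging over that randomness shows that one of the finitely many instances has failure probability at least $9/10$. ∎

## Appendix D. Proof of Lemma 3

Regard group $e$ as one party whose input is $(\pi_j)_{j\equiv e\ (\mathrm{mod}\ 2)}$. Once a value of $\mathcal G_r$ is specified, each upload and each equation $z_{j+1}=\pi_j(z_j)$ constrains the input of only one party. The two inputs thus remain independent given $\mathcal G_r$.

Let $\delta_r$ be the expected total variation distance between the law of $z_{r+1}$ given $\mathcal G_r$ and the uniform law. Clearly $\delta_0=0$.

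For $1\le r<T$, let $M$ be the round-$r$ uploads of the party holding $\pi_r$, and let $M'$ be those of the other party. The other party holds $\pi_{r-1}$. Given $\mathcal G_{r-1}$, the pairs $(\pi_r,M)$ and $(z_r,M')$ are therefore independent. With $\mathcal H=(\mathcal G_{r-1},M)$, this implies

$$\mathrm{Law}(\pi_r\mid\mathcal G_r)=\mathrm{Law}(\pi_r\mid\mathcal H),\qquad\mathrm{Law}(z_r\mid\mathcal H)=\mathrm{Law}(z_r\mid\mathcal G_{r-1}).$$

For $a\in[W]$, let $t(a)\in[0,1]$ be the total variation distance of $\mathrm{Law}(\pi_r(a)\mid\mathcal H)$ from uniform. The two identities give

$$\delta_r=\mathbb E\,t(z_r)\le\delta_{r-1}+\frac1W\sum_a\mathbb E\,t(a).$$

The variable $\mathcal H$ takes at most $2^{(B+1)NR}W^T$ values, so its entropy is at most $K(1+\ln W)$. Since the entries of $\pi_r$ are independent, the mutual informations satisfy

$$\sum_aI(\pi_r(a);\mathcal H)\le I(\pi_r;\mathcal H)\le K(1+\ln W).$$

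Pinsker's and Jensen's inequalities now yield

$$\delta_r\le\delta_{r-1}+\sqrt{\frac{K(1+\ln W)}{2W}}.$$

Using $r\le K$ and $1+\ln W\le4W^{1/4}$, we obtain

$$\delta_r\le\sqrt{2K^3/W^{3/4}}=\sqrt{1/4000}<0.016.$$

Any guess based on $\mathcal G_r$ succeeds with probability at most $1/W+\delta_r\le1/20$. ∎

## Appendix E. Proofs of Proposition 1 and the Corollaries

**Proposition 1.** Let $s=1/\sqrt{\mu L}$. The map $2\operatorname{prox}_{sf_i}-I$ is $q_*$-Lipschitz [12]. Starting from $v_i=0$, client $i$ uploads $w_i=2\operatorname{prox}_{sf_i}(v_i)-v_i$. The server computes the mean $\bar w$ and sets $v_i=2\bar w-w_i$. Its output is the last $\bar w$.

This iteration has the fixed point

$$v_i^*=x^*+s\nabla f_i(x^*),\qquad w_i^*=x^*-s\nabla f_i(x^*),$$

with $\bar w^*=x^*$. In the norm $(\frac1N\sum_i\|v_i\|^2)^{1/2}$, the server's step is an isometry and the clients' step contracts by $q_*$. Both $v^*$ and $w^*$ have norm at most $D$, by Assumption 2. Hence $\|\hat x-x^*\|\le q_*^RD$.

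Rounding each upload to accuracy $q_*^RD/R$ adds at most $q_*^RD$ to the error. Each uploaded vector has norm at most $3\sqrt ND$, which gives the bit count. ∎

**Corollary 1.** Apply Theorem 1 with

$$\mu=\min\Big\{\frac L{(2R+1)^2},\frac{\sigma_g}{(R+1)D}\Big\},\qquad\kappa=(2R+1)^2,\qquad\gamma=\frac1{R+1}.$$

Then $q=R/(R+2)$, $(1+q)/(1-q)=R+1$ and $q^{R+1}\ge1/9$. The instance belongs to the stated class, and strong convexity gives $f(\hat x)-f(x^*)\ge\frac\mu2(D/36)^2$.

Accelerated gradient descent attains $O(LD^2/R^2)$. For the other term, consider the averaged Moreau envelope

$$F_s(x)=\frac1N\sum_i\Big[f_i(p_i)+\frac1{2s}\|p_i-x\|^2\Big],\qquad p_i=\operatorname{prox}_{sf_i}(x).$$

It is convex and $(1/s)$-smooth, it satisfies $F_s\le f$, and its gradient takes one round to compute. After $R-1$ steps, the projected accelerated method [3] on the ball of radius $D$ finds $x$ with

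$$F_s(x)\le f(x^*)+\frac{2D^2}{sR^2}.$$

In the last round, the server collects the $p_i$ and outputs their mean $\bar p$. The functions $f_i-f$ are $\sigma_g$-Lipschitz and sum to zero, so

$$F_s(x)\ge\frac1N\sum_i\Big[f(p_i)-\sigma_g\|p_i-x\|+\frac{\|p_i-x\|^2}{2s}\Big]\ge f(\bar p)-\frac{s\sigma_g^2}2.$$

Taking $s=2D/(\sigma_gR)$ gives error at most $2\sigma_gD/R$. ∎

**Corollary 2.** We may assume $R\le n^{k+1}$, since otherwise the claim holds. Then (7) is satisfied by $\gamma=c_k(\ln^2n/n)^{1/3}\le1$ for a suitable constant $c_k$.

Choose $\kappa$ so that $q_*=1/(1+\gamma)$, and put $\mu=G\gamma/(10D)$. Since $1-q\ge\gamma/2$, the instance of Theorem 1 satisfies Assumption 3. With positive probability, the protocol succeeds and the lower bound holds. Hence

$$\varepsilon GD\ge\frac{\mu D^2}{32}\,q^{2R+2}\ge\frac{\gamma GD}{320}\,e^{-4\gamma(R+1)}.$$

For large $n$, we have $\gamma/320\ge n^{-1/2}\ge\sqrt\varepsilon$. Thus $R+1\ge\ln(1/\varepsilon)/(8\gamma)$. ∎

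## Appendix F. Proof of Theorem 2

Each $\phi_i$ is a self-concordant barrier with parameter $m$ [5, 8]. Hence $\Phi$ is one for $\mathcal K$ with parameter $\nu$. Write $\|v\|_y^2=v^\top\nabla^2\Phi(y)v$, and let $\|\cdot\|_y^*$ be the dual norm. We use the following standard facts [19, Sections 4.1–4.2]. The first three also apply to each $\phi_i$, with its own local norm and parameter.

- **(F1)** The unit ball of $\|\cdot\|_y$ around $y$ lies in $\mathcal K$, and $\|\nabla\Phi(y)\|_y^*\le\sqrt\nu$.
- **(F2)** If $\eta=\|v\|_y<1$, then $(1-\eta)^2\nabla^2\Phi(y)\preceq\nabla^2\Phi(y+v)\preceq(1-\eta)^{-2}\nabla^2\Phi(y)$. By integration, $\|\nabla\Phi(y+v)-\nabla\Phi(y)-\nabla^2\Phi(y)v\|_y^*\le\eta^2/(1-\eta)$.
- **(F3)** If $z\in\mathcal K$ and $\langle\nabla\Phi(y),z-y\rangle\ge0$, then $\|z-y\|_y\le3\nu$.
- **(F4)** If $t>0$ and $\|tc+\nabla\Phi(y)\|_y^*\le0.05$, then $\langle c,y\rangle-\min_{\mathcal K}\langle c,\cdot\rangle\le2\nu/t$.

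The function $\operatorname{dist}$ is a congruence-invariant metric on positive definite matrices. It is the path metric whose length element is the trace norm of $\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$ [4, Chapter 6]. The next lemma bounds how fast a covariance moves in this metric.

**Lemma 4.** *There is $\psi=O(\sqrt{\ln m})$ such that, whenever $v$ has $\phi_i$-local norm $\eta<1$ at $y$,*

$$\operatorname{dist}(\Sigma_i(y),\Sigma_i(y+v))\le\psi\sqrt m\,\frac\eta{1-\eta}.$$

**Initialization.** The ball of radius $1/2$ around $y_0$ lies in $\mathcal K$. For any unit vector $v$, (F3) applies to one of $y_0\pm v/2$, so $\|v\|_{y_0}\le6\nu$. The same argument for $\phi_i$, together with (F1), gives

$$(6m)^{-2}I\preceq\Sigma_i(y_0^i)\preceq4I.$$

Thus the first covariance needs $O(\ln n)$ bits per entry.

Whenever

$$\tfrac34\Sigma_i(y_r^i)\preceq C_i\preceq\tfrac43\Sigma_i(y_r^i)\qquad\text{for all }i,\tag{8}$$

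the rounding in step 3 and the Cauchy–Schwarz inequality give

$$\|\tilde g_r-\nabla\Phi(y_r)\|_{y_r}^*\le0.001,\qquad\tfrac34\nabla^2\Phi(y_r)\preceq\tilde H_r\preceq\tfrac43\nabla^2\Phi(y_r).\tag{9}$$

Condition (8) holds at $r=0$. Therefore $\|\tilde g_0\|\le6\nu\cdot2\sqrt\nu$.

The set $\mathcal K$ has diameter at most $4\sqrt N$, and $\langle c,\cdot\rangle$ varies by at most $3$ on it. By (F1), at every interior point $y$,

$$\|\tilde g_0\|_y^*\le24\nu^2,\qquad\|c\|_y^*\le3/2.\tag{10}$$

**Path following.** We prove by induction that (8) holds after step 2 of every round, and that

$$\|a_r+\nabla\Phi(y_r)\|_{y_r}^*\le0.05.\tag{11}$$

Both statements hold at $r=0$. Assume they hold at $r$. If $r\ne R_1$, then

$$\|a_{r+1}-a_r\|_{y_r}^*=\beta\|a_r\|_{y_r}^*\le\beta(\sqrt\nu+0.05)\le0.03.$$

If $r=R_1$, then (10) shows that $a_r$ and $a_{r+1}$ each have dual norm at most $0.01$. In both cases, $\|a_{r+1}+\nabla\Phi(y_r)\|_{y_r}^*\le0.08$.

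By (9), the step $v=y_{r+1}-y_r$ satisfies

$$\|v\|_{y_r}\le\tfrac43(0.081)=0.108,$$

$$\|a_{r+1}+\nabla\Phi(y_r)+\nabla^2\Phi(y_r)v\|_{y_r}^*\le\tfrac13(0.08)+\tfrac43(0.001)=0.028.$$

Applying (F2) gives

$$\|a_{r+1}+\nabla\Phi(y_{r+1})\|_{y_{r+1}}^*\le\frac{0.028+0.108^2/0.892}{0.892}<0.05.$$

By (8) and (F2), the eigenvalues examined in the next step 2 lie in $[1/2,2]$. The prescribed rounding therefore needs $O(\ln n)$ bits per entry. An exact correction replaces each selected eigenvalue of $C_i^{-1}\Sigma_i$ by $1$ and leaves the others unchanged. After rounding, all eigenvalues lie in $[\frac45e^{-0.05},\frac54e^{0.05}]\subset[\frac34,\frac43]$. This restores (8) and completes the induction.

We have $f(\hat x)\le\langle c,y_R\rangle$ and $\min_{\mathcal K}\langle c,\cdot\rangle=f(x^*)$. By (11) and (F4), the error is at most $\varepsilon$. The definitions of $R_1$ and $t_r$ give $R=O(\sqrt\nu\ln(\nu/\varepsilon))$.

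**Communication.** Consider the potential

$$\Psi=\sum_i\operatorname{dist}(C_i,\Sigma_i(y^i)),$$

which is initially at most $0.05N$. The local norms $\eta_i$ of the parts $v^i$ of one step satisfy $\sum_i\eta_i^2\le0.108^2$. By Lemma 4, the step increases $\Psi$ by at most

$$\frac{\psi\sqrt m}{0.892}\sum_i\eta_i\le\frac{\psi\sqrt\nu}8.$$

A correction of rank $k\ge1$ decreases $\Psi$ by at least $k\ln(5/4)-0.05\ge0.17k$. Since $\Psi\ge0$, the total number of uploaded eigenpairs is $O(N+\psi\sqrt\nu R)$.

In addition, there are $Nm$ initial covariance rows and $NR$ gradient vectors. Each gradient upload has norm at most $\sqrt{4m/3}$, by (F1) and (8), so it too needs $O(\ln n)$ bits per entry. As $N\le\sqrt\nu$, the total number of vectors is

$$O\big(Nn\sqrt{\ln n}\,\ln(n/\varepsilon)\big).$$

Each takes $O(n\ln n)$ bits, and no upload contains more than $m+1$ of them. ∎

## Appendix G. Proof of Lemma 4

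The argument follows [16]. Let $\zeta$ have the exponential density on $\mathcal K_i$ with mean $y$ and covariance $\Sigma=\Sigma_i(y)$. The vector $X=\Sigma^{-1/2}(\zeta-y)$ is isotropic and log-concave. Moving $y$ with velocity $v$ moves the natural parameter with velocity $\Sigma^{-1}v$, so

$$A:=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}=\mathbb E\big[\langle\Sigma^{-1/2}v,X\rangle XX^\top\big].$$

Klartag's theorem [15] states that every isotropic log-concave $X\in\mathbb R^m$ satisfies $\operatorname{Var}F(X)\le c_P\,\mathbb E\|\nabla F(X)\|^2$ for smooth $F$, with $c_P=O(\ln m)$. Applying it to $F(X)=X^\top AX$ gives

$$\|A\|_F^2=\mathbb E\big[\langle\Sigma^{-1/2}v,X\rangle X^\top AX\big]\le\eta\sqrt{\operatorname{Var}(X^\top AX)}\le2\sqrt{c_P}\,\eta\,\|A\|_F.$$

With $\psi=2\sqrt{c_P}$, the trace norm of $A$ is thus at most $\psi\sqrt m\,\eta$. Along the segment from $y$ to $y+v$, the local norm of $v$ is at most $\eta/(1-\eta)$, by (F2). Integrating the length element proves the lemma. ∎

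## References

1. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS (2015).
2. S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS (2019).
3. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2 (2009).
4. R. Bhatia. *Positive Definite Matrices*. Princeton University Press (2007).
5. S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT (2015).
6. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655 (2019).
7. Y. Cai, C. Huang, Z. Li, J. Gong, X. He. A historical trajectory assisted optimization method for zeroth-order federated learning. arXiv:2409.15955 (2024).
8. S. Chewi. The entropic barrier is $n$-self-concordant. arXiv:2112.10947 (2021).
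9. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS (2022).
10. Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. J. Complexity 68 (2022).
11. M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC (2024).
12. P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Autom. Control 62 (2017).
13. A. Jambulapati, A. Sidford, K. Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. arXiv:2406.07373 (2024).
14. H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, Z. Song. A faster interior point method for semidefinite programming. FOCS (2020).
15. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica (2023).
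16. A. Laddha, Y. T. Lee, S. Vempala. Strong self-concordance and sampling. STOC (2020).
17. N. Maheswaranathan, L. Metz, G. Tucker, D. Choi, J. Sohl-Dickstein. Guided evolutionary strategies: augmenting random search with surrogate gradients. ICML (2019).
18. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity 10 (1994).
19. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer (2004).
20. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput. 22 (1993).
21. K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354 (2026).
22. R. Pathak, M. Wainwright. FedSplit: an algorithmic framework for fast federated optimization. NeurIPS (2020).
23. A. Ryabchenko, J. Qian, W. Mou. Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277 (2026).
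24. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML (2017).
25. A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161 (2017).
26. J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity 3 (1987).
27. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS (2016).
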